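# Conjugate Gradient Methods Use an Optimal Order of Scalar Evaluations on High-Dimensional Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex quadratic with $n$ variables and condition number $\kappa$, the conjugate gradient method reaches relative error $\varepsilon$ after reading about $\frac12 n\sqrt\kappa\ln(1/\varepsilon)$ numbers. We prove that no algorithm can save more than a factor $e+o(1)$ in the worst case, as $\kappa$ and $1/\varepsilon$ tend to infinity with $n\ge\kappa^8\varepsilon^{-3}$. The algorithm may be adaptive and randomized, and each number may be the exact value of any linear functional of the Hessian. This covers function values, comparisons, directional derivatives and linear sketches. The result also determines the randomized complexity of derivative-free smooth convex minimization in high dimension. For an $L$-Lipschitz gradient, initial distance $R$ and accuracy $\Delta$, it is $\Theta(n\sqrt{LR^2/\Delta})$ function values when $LR^2/\Delta$ is large and $n\ge(LR^2/\Delta)^8$.

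## 1. Introduction

Conjugate gradient (CG) methods are a standard choice for the problem
$$\min f(x),\qquad x\in\mathbb R^n,\tag{1}$$
when $n$ is large. With $g_k=\nabla f(x_k)$, their iterates are
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$
The classical choices of $\beta_k$ are due to Hestenes and Stiefel [1], Fletcher and Reeves [2], and Polak and Ribière [3]. Later ones include the DL formula of Dai and Liao [4], the WYL formula of Wei, Yao and Liu [5], and their hybrid by Yao and Qin [6]. With exact line search, they all produce the same iterates on
$$f(x)=\tfrac12x^TAx-b^Tx,\qquad I\preceq A\preceq\kappa I.\tag{3}$$

If cost is counted in whole gradients, this common method has optimal order in high dimension. Nemirovsky and Yudin [7, 8] proved this for deterministic algorithms. Lower bounds for randomized algorithms that use matrix-vector products were given by Simchowitz [9], Braverman et al. [10], Chewi et al. [11], and Dereziński et al. [12].

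A gradient, however, consists of $n$ numbers, and many methods change course after every number. Examples are random derivative-free search [13], coordinate descent [14], and methods that only compare function values [15, 16]. In terms of $n$ and $\kappa$, their accelerated rates are of order $n\sqrt\kappa$, up to logarithms. The lower bounds above charge as much for one number as for a whole gradient, so they leave a gap of a factor $n$.

Several results address parts of this gap. The lower bounds of Jamieson et al. [17] and Duchi et al. [18] depend on $n$, but they need noisy or stochastic evaluations. Scheinberg and Xiong [19] bound the number of comparisons needed to estimate one gradient direction. Kacham and Woodruff [20] bound the number of rounds of noisy linear measurements needed for matrix recovery. For exact values, Kerger [21] proved a nearly quadratic lower bound in $n$ for deterministic methods on nonsmooth functions. We also recall subsequent bounds for deterministic methods on smooth nonquadratic functions, and we claim no novelty for that case. We know of no earlier lower bound of order $n\sqrt\kappa$ for unrestricted randomized methods with exact function values.

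This paper proves such a bound, already for the quadratics (3) and for arbitrary linear measurements of $A$. For large $\kappa$, small $\varepsilon$ and $n\ge\kappa^8\varepsilon^{-3}$, the worst-case cost of any algorithm is at least
$$(1-o(1))\,\frac{n\sqrt\kappa}{2e}\ln\frac1\varepsilon$$
measurements. Section 2 defines the model, Section 3 proves the bound, and Section 4 compares it with the cost of known methods.

## 2. Motivations and the Query Model

The hybrid parameter of Yao and Qin [6] is
$$\beta_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\left(1-\frac{g_k^Tg_{k-1}}{\|g_k\|\|g_{k-1}\|}\right)-t\,\frac{g_k^T(x_k-x_{k-1})}{d_{k-1}^T(g_k-g_{k-1})},\qquad t\ge0.\tag{4}$$
In their experiments, the differences between methods changed when evaluations were counted in place of iterations. This raises the question of how many evaluations any method could save, whether by a new formula or by giving up the scheme (2).

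Let $\mathcal Q(n,\kappa)$ be the class of problems (3), and write $x^*=A^{-1}b$ and $\|x\|_A^2=x^TAx$. On this class the hybrid method takes the following form.

**Algorithm 1** (hybrid method with exact line search).

*Step 1.* Set $x_1=0$, $g_1=-b$, $d_1=b$ and $k=1$.

*Step 2.* Stop if $g_k=0$. Otherwise obtain $Ad_k$.

*Step 3.* Set $\alpha_k=-g_k^Td_k/d_k^TAd_k$, $x_{k+1}=x_k+\alpha_kd_k$ and $g_{k+1}=g_k+\alpha_kAd_k$.

*Step 4.* Form $d_{k+1}$ from (2) and (4), increase $k$, and return to Step 2.

By induction, $g_k^Tg_{k-1}=g_k^Td_{k-1}=0$, so Algorithm 1 is the linear CG method. It satisfies the classical Chebyshev estimates [7, 8]
$$\|x_{k+1}-x^*\|_A\le2e^{-2k/\sqrt\kappa}\|x^*\|_A,\qquad \|x_{k+1}-x^*\|_A\le\frac{\sqrt\kappa}{2k+1}\|x^*\|.\tag{5}$$

We compare it with the following class of algorithms. Let $\mathbb S^n$ be the space of real symmetric matrices, with inner product $\langle M,A\rangle=\operatorname{tr}(MA)$ and norm $\|\cdot\|_F$. The spectral norm is written $\|\cdot\|$.

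**Definition 2.** A *$T$-query algorithm* receives $b$ and a random seed. It chooses $T$ matrices $M\in\mathbb S^n$ one after another, and after each choice it receives the exact number $\langle M,A\rangle$. It then returns $\hat x\in\mathbb R^n$. The choices and the output are arbitrary Borel functions of $b$, the seed and the earlier answers, defined for all real answers.

Computation and memory are free. One query gives any one of $f(x)$, $f(x)-f(y)$, $\nabla f(x)^Td$ or $x^TAy$.

Algorithm 1 uses $n$ queries per iteration. It can also be run from function values alone. Indeed, with $Q(x)=x^TAx=2f(x)+2b^Tx$ and coordinate vectors $\mathbf e_i$,
$$(Ad)_i=\tfrac12\bigl(Q(d+\mathbf e_i)-Q(d)-Q(\mathbf e_i)\bigr).\tag{6}$$
Hence $k$ iterations cost $n+k(n+1)$ function values.

Every $n$ queries of Algorithm 1 raise the degree of a polynomial in $A$ by one. A general algorithm can use each answer immediately, so it is not clear that its progress is limited in the same way. We show that, for a Gaussian matrix, the degree it can effectively reach grows by at most $e$ per $n$ queries.

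The proof uses several known ideas. Gaussian Hessians serve as hard instances in [9]. Chebyshev polynomials of the second kind play the role of Hermite polynomials in free probability [22]. Lemma 4 is a discrete form of the Clark–Ocone formula [23], and the covariance estimate in Lemma 7 is in the spirit of [24]. The new step is to express the algorithm's knowledge through the powers of one operator, which is almost a contraction and also obeys a Volterra-type estimate.

## 3. Complexity Analysis

Throughout, $C$ denotes an absolute constant that may change from line to line. We work in the following setting.

**Assumption 3.** (i) $Z$ is a standard Gaussian element of $\mathbb S^n$, $\sigma=\sqrt{2/n}$, and $W=\sigma Z$. The vector $u\in\mathbb R^n$ is fixed and has norm one.

(ii) $J$ is a positive integer, $J^8\le n$, and $T\le nJ$.

(iii) The matrices $M_1,\dots,M_T\in\mathbb S^n$ are orthonormal, and $M_s$ is a Borel function of $\xi_1,\dots,\xi_{s-1}$, where
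$$\xi_s=\langle M_s,Z\rangle.\tag{7}$$

Part (iii) costs no generality once the seed is fixed. We orthonormalize each query against the earlier ones, and replace a redundant query by a new direction. There is room for this because $T\le n(n+1)/2$.

Let $\mathcal F_s$ be the sigma-field generated by $\xi_1,\dots,\xi_s$. Write $E_s$ and $\operatorname{Var}_s$ for the conditional mean and variance given $\mathcal F_s$, and $\partial_M$ for the derivative with respect to $W$ in the direction $M$.

**Lemma 4.** *Let Assumption 3 hold. Then $\xi_s$ is standard normal and independent of $\mathcal F_{s-1}$. If $F=F(W)$ is a polynomial map into a Euclidean space with norm $|\cdot|$, then*
$$E_sF-E_{s-1}F=\sigma\xi_sE_{s-1}[\partial_{M_s}F]+R_s,\qquad E_{s-1}R_s=0,\tag{8}$$
$$E|E_sF-E_{s-1}F|^2\le\sigma^2E|\partial_{M_s}F|^2,\qquad E|R_s|^2\le\tfrac12\sigma^4E|\partial^2_{M_s}F|^2.\tag{9}$$
*For a real polynomial $F$, whose coefficients may be $\mathcal F_s$-measurable,*
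$$\operatorname{Var}_sF\le\sigma^2E_s\|\nabla F\|_F^2,\qquad 0\le s\le T.\tag{10}$$

*Proof.* Given $\mathcal F_s$, the matrix $Z-\sum_{r\le s}\xi_rM_r$ is standard Gaussian on the orthogonal complement of $M_1,\dots,M_s$. This follows by induction. Given $\mathcal F_{s-1}$, the matrix $M_s$ is a fixed unit vector in the previous complement, and orthogonal components of a standard Gaussian vector are independent. This also proves the assertion about $\xi_s$. Inequality (10) is the Gaussian Poincaré inequality on the complement.

Now fix the first $s-1$ answers. Then $E_sF=\varphi(\xi_s)$ for a polynomial $\varphi$ with
$$\varphi'(\xi_s)=\sigma E_s[\partial_{M_s}F],\qquad\varphi''(\xi_s)=\sigma^2E_s[\partial_{M_s}^2F].$$
Let $\varphi_i$ be its coefficients in the orthonormal Hermite basis. Then $\varphi_0=E_{s-1}F$ and $\varphi_1=E_{s-1}\varphi'(\xi_s)$. This gives (8), where $R_s$ is the part of degree at least two. Moreover,
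$$E_{s-1}|\varphi'(\xi_s)|^2=\sum_i i|\varphi_i|^2,\qquad E_{s-1}|\varphi''(\xi_s)|^2=\sum_i i(i-1)|\varphi_i|^2.$$
These identities and Jensen's inequality give (9). ∎

We use the rescaled Chebyshev polynomials of the second kind,
$$p_0=1,\qquad p_1(x)=x,\qquad p_{j+1}(x)=xp_j(x)-p_{j-1}(x).\tag{11}$$
They are orthonormal for the semicircle law on $[-2,2]$, are bounded there by $j+1$, and satisfy
$$p_j(2\cosh\theta)=\sum_{i=0}^je^{(j-2i)\theta},\qquad p_ip_l=\sum_{r=0}^{\min(i,l)}p_{|i-l|+2r}.\tag{12}$$
Put
$$P_j=p_j(W),\qquad u_j=P_ju,\qquad\Lambda=\max_{0\le j\le J}\|P_j\|.$$
Differentiating the generating function $\sum_j\zeta^jP_j=((1+\zeta^2)I-\zeta W)^{-1}$ gives
$$\partial_MP_j=\sum_{i+l=j-1}P_iMP_l,\qquad\partial_M^2P_j=2\sum_{i+l+r=j-2}P_iMP_lMP_r.\tag{13}$$
Hence, for $j\le J$ and $\|M\|_F=1$,
$$\|\partial_MP_j\|_F\le J\Lambda^2,\qquad\|\partial^2_MP_j\|_F\le J^2\Lambda^3.\tag{14}$$
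By (10), any $\mathcal F_s$-measurable vectors $y,y'$ therefore satisfy
$$\operatorname{Var}_s(y^TP_jy')\le\sigma^2J^2\|y\|^2\|y'\|^2E_s\Lambda^4.\tag{15}$$
We also need the standard estimate [25, Theorem II.11]
$$\Pr(\|W\|>2+h)\le2e^{-nh^2/4},\qquad h\ge0.\tag{16}$$

**Lemma 5.** *Let Assumption 3 hold. Then*
$$E\Lambda^\nu\le CJ^\nu\quad(1\le\nu\le8),\qquad\Pr(\Lambda>6J)\le2e^{-\sqrt n/4}.\tag{17}$$
*Moreover, $EP_j=\tau_jI$, where*
$$|\tau_j|\le CJ^4/n,\qquad1\le j\le J.\tag{18}$$

*Proof.* Let $X=\max(\|W\|-2,0)$. From (12), the parity of $p_j$ and $2\cosh\theta\ge2+\theta^2$, we get $\Lambda\le(J+1)e^{J\sqrt X}$. We have $J\sqrt X\le(\sqrt nX)^{1/2}$, and by (16) the variable $\sqrt nX$ has a Gaussian tail with absolute constants. This proves the moment bounds. If $X\le J^{-2}$, then $\Lambda\le6J$. So (16) and $n/J^4\ge\sqrt n$ prove the rest of (17).

The law of $W$ is invariant under orthogonal conjugation. Hence $EP_j=\tau_jI$, where $\tau_j$ is the mean of $\hat\tau_j=n^{-1}\operatorname{tr}P_j$. In particular, $\tau_0=1$ and $\tau_1=0$. By (10), (14) and (17), $\operatorname{Var}\hat\tau_j\le CJ^6/n^2$.

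When $M$ runs over an orthonormal basis of $\mathbb S^n$,
$$\sum_M\operatorname{tr}(MP_iMP_l)=\tfrac12\bigl(\operatorname{tr}P_i\operatorname{tr}P_l+\operatorname{tr}(P_iP_l)\bigr).$$
Thus Gaussian integration by parts, together with (11) and (13), gives for $1\le j<J$
$$\tau_{j+1}+\tau_{j-1}=\frac1nE\operatorname{tr}(WP_j)=\sum_{i+l=j-1}E\Bigl[\hat\tau_i\hat\tau_l+\frac{\operatorname{tr}(P_iP_l)}{n^2}\Bigr].$$
The covariances contribute at most $CJ^7/n^2$, and the last terms contribute at most $CJ^3/n$. The product with $i=0$ cancels $\tau_{j-1}$. So, for an absolute constant $C_0$,
$$\Bigl|\tau_{j+1}-\sum_{i=1}^{j-1}\tau_i\tau_{j-1-i}\Bigr|\le\omega:=C_0J^3/n.\tag{19}$$

Suppose that $J^3\omega\le1$. We claim that $|\tau_j|\le j\omega$ for $j\ge1$. This holds for $j=1,2$. For $j\ge2$, induction and (19) give
$$|\tau_{j+1}|\le(j-1)\omega+J(J\omega)^2+\omega\le(j+1)\omega.$$
This proves (18). If instead $J^3\omega>1$, then $J^8\le n<C_0J^6$. In that case $J$ and $n$ are bounded by absolute constants, and (18) follows from (17). ∎

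Let $\mathcal H$ be the Hilbert space of $\mathcal F_T$-measurable random vectors in $\mathbb R^n$ with $\|v\|_{\mathcal H}^2=E\|v\|^2<\infty$. We associate with the algorithm the linear operator
$$Kv=\sigma\sum_{s=1}^T\xi_sM_sE_{s-1}v.\tag{20}$$
The next lemma gives two bounds on its powers. The first prevents small errors from being amplified. The second limits the degree that the algorithm can reach.

**Lemma 6.** *Let Assumption 3 hold. For $0\le j\le J$, the operator norm on $\mathcal H$ satisfies*
$$\|K^j\|\le2,\qquad\|K^j\|\le C\exp\Bigl(\frac{eT}{2n}-\frac j2\Bigr).\tag{21}$$

*Proof.* Let $y$ be a unit vector. Let $\Pi$ be the orthogonal projection of $\mathbb S^n$ onto the $n$-dimensional space $\{yx^T+xy^T:x\in\mathbb R^n\}$. Taking $y$ as the first coordinate vector shows that
$$2\|My\|^2=\|\Pi M\|_F^2+\langle M,yy^T\rangle^2.$$
By orthonormality and Bessel's inequality, every set $S$ of query indices therefore satisfies
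$$\sum_{s\in S}M_s^2\preceq\frac{\min(|S|,n)+1}{2}\,I.\tag{22}$$
This holds for every outcome of the queries.

The summands in (20) are martingale differences. Hence, for $0\le q\le T$,
$$\|E_qKv\|_{\mathcal H}^2=\frac2n\sum_{s\le q}E\|M_sE_{s-1}v\|^2.\tag{23}$$
Since $M_sE_{s-1}v=E_{s-1}[M_sv]$, Jensen's inequality and (22) give
$$\|Kv\|_{\mathcal H}^2\le\frac2nE\sum_{s\le T}\|M_sv\|^2\le\Bigl(1+\frac1n\Bigr)\|v\|_{\mathcal H}^2.$$
As $j\le n$, the first bound in (21) follows.

For the second bound, put
$$a_q=\|E_qv\|_{\mathcal H},\qquad[v]=\max_{0\le q\le T}a_q\exp\Bigl(-\frac{eq}{2n}\Bigr).$$
The sequence $a_q$ is nondecreasing. Let $h=\lceil\sqrt n\rceil$, and let $r(s)$ be the largest multiple of $h$ that is less than $s$. Each value of $r(s)$ corresponds to a block of at most $h$ indices.

Apply (22) to each block, sum a geometric series, and use $(1-e^{-x})^{-1}\le1+1/x$. This gives
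$$\begin{aligned}\frac2n\sum_{s\le q}E\|M_sE_{r(s)}v\|^2&\le\frac{h+1}n\sum_{\substack{0\le r<q\\h\mid r}}a_r^2\le\frac{h+1}n\Bigl(1+\frac n{eh}\Bigr)\exp\Bigl(\frac{eq}n\Bigr)[v]^2\\&\le\Bigl(\frac1e+\frac C{\sqrt n}\Bigr)\exp\Bigl(\frac{eq}n\Bigr)[v]^2.\end{aligned}\tag{24}$$
Next, $\|M_s\|\le1$, and martingale increments are orthogonal. Telescoping over the blocks gives
$$\frac2n\sum_{s\le q}E\|M_s(E_{s-1}v-E_{r(s)}v)\|^2\le\frac2n\sum_{s\le q}(a_{s-1}^2-a_{r(s)}^2)\le\frac{2h}na_q^2.\tag{25}$$
By (23)–(25) and the triangle inequality,
$$[Kv]\le e^{-1/2}(1+Cn^{-1/4})[v].$$
Since $j\le n^{1/8}$, iteration gives $[K^jv]\le Ce^{-j/2}[v]$. Finally, $[v]\le\|v\|_{\mathcal H}\le\exp(eT/(2n))[v]$ for every $v\in\mathcal H$. This proves the second bound. ∎

The best prediction of $u_j$ from all the answers is $v_j=E_Tu_j$. We now show that $K$ approximately maps each prediction to the next.

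**Lemma 7.** *Let Assumption 3 hold. For $1\le j\le J$,*
$$\|v_j-Kv_{j-1}\|_{\mathcal H}\le CJ^{11/2}n^{-1/2}.\tag{26}$$
*Consequently, for $0\le j\le J$,*
$$\|v_j\|_{\mathcal H}^2\le C\exp\Bigl(\frac{eT}n-j\Bigr)+\frac{CJ^{13}}n.\tag{27}$$

*Proof.* Sum (8) over $s$ with $F=P_ju$, and insert (13). The terms with $i=0$ add up to $Kv_{j-1}$. Therefore
$$v_j-Kv_{j-1}=\tau_ju+\sum_{s=1}^TR_s+\sum_{i=1}^{j-1}Y_i,\qquad Y_i=\sigma\sum_{s=1}^T\xi_sE_{s-1}[P_iM_su_{j-1-i}].\tag{28}$$
The first term has norm at most $CJ^4/n$. By (9), (14) and (17), the second satisfies
$$\Bigl\|\sum_sR_s\Bigr\|_{\mathcal H}^2\le T\sigma^4J^4E\Lambda^6\le CJ^{11}/n.\tag{29}$$

It remains to bound $Y_i$. Fix $1\le i\le j-1$, and put $l=j-1-i$ and $V=E_TP_i$. Orthogonality of the summands and Jensen's inequality give
$$\|Y_i\|_{\mathcal H}^2\le\frac2nE\sum_s\|E_T[P_iM_su_l]\|^2.\tag{30}$$
Since $M_s$ is $\mathcal F_T$-measurable, we can write
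$$E_T[P_iM_su_l]=VM_sv_l+w_s,\qquad w_s=E_T[(P_i-V)M_su_l].\tag{31}$$

We first estimate $w_s$. For an $\mathcal F_T$-measurable unit vector $y$, expand $u_l$ in coordinates. The Cauchy–Schwarz inequality and (15) give
$$(y^Tw_s)^2\le\Bigl(\sum_{r=1}^n\operatorname{Var}_T(y^TP_iM_s\mathbf e_r)\Bigr)E_T\|u_l\|^2\le\sigma^2J^2\,E_T\Lambda^4\,E_T\Lambda^2.$$
Here we used $\sum_r\|M_s\mathbf e_r\|^2=1$. Take $y$ parallel to $w_s$, and note that $E_T\Lambda^4E_T\Lambda^2\le E_T\Lambda^6$. Then
$$E\sum_s\|w_s\|^2\le T\sigma^2J^2E\Lambda^6\le CJ^9.\tag{32}$$

For the other term in (31), Bessel's inequality gives
$$\sum_s\|VM_sv_l\|^2=\sum_{r=1}^n\sum_s\bigl(\operatorname{tr}(M_sv_l\mathbf e_r^TV)\bigr)^2\le\|V\|_F^2\|v_l\|^2.\tag{33}$$
Because $i\ge1$, the mean square of $\|V\|_F$ has a bound independent of $n$. Indeed, (9), (14) and Lemma 5 give
$$E\|V\|_F^2=n\tau_i^2+\sum_sE\|E_sP_i-E_{s-1}P_i\|_F^2\le\frac{CJ^8}n+T\sigma^2J^2E\Lambda^4\le CJ^7.$$
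Let $\chi$ be the indicator of the event $\Lambda>6J$. We have $\|v_l\|^2\le36J^2+E_T[\Lambda^2\chi]$ and $\|V\|_F^2\le nE_T\Lambda^2$. By Hölder's inequality and (17),
$$E\bigl[\|V\|_F^2\|v_l\|^2\bigr]\le CJ^9+n(E\Lambda^4)^{1/2}(E\Lambda^8)^{1/4}(E\chi)^{1/4}\le CJ^9.\tag{34}$$

Relations (30)–(34) show that $\|Y_i\|_{\mathcal H}\le CJ^{9/2}n^{-1/2}$. There are fewer than $J$ such terms in (28), so (26) holds. Finally,
$$v_j=K^ju+\sum_{i=1}^jK^{j-i}(v_i-Kv_{i-1}).$$
Apply the second bound in (21) to the first term, and the first bound to the sum. This gives (27). ∎

The next theorem compares an arbitrary algorithm with polynomial approximation. For $c=(c_0,\dots,c_N)$, write $c_{\ge j}=(c_j,\dots,c_N)$. Then $\|c_{\ge j}\|$ is the distance from $\sum_ic_ip_i$ to the polynomials of degree less than $j$, in $L^2$ of the semicircle law.

**Theorem 8.** *Let $W$ and $u$ be as in Assumption 3(i). Let $1\le j\le N$, $(2N)^8\le n$, $T\le nN$ and $\eta>0$. Let $U$ be the matrix with columns $u_0,\dots,u_N$. Suppose that a randomized algorithm returns $\hat x$ after $T$ adaptive linear queries to $W$. Then, with probability at least*
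$$1-\frac C{\eta^2}\Bigl(\exp\Bigl(\frac{eT}n-j\Bigr)+\frac{N^{14}}n\Bigr),\tag{35}$$
*we have $\|U^TU-I\|\le\eta$ and, for all $c\in\mathbb R^{N+1}$,*
$$\sqrt{1+\eta}\,\|\hat x-Uc\|\ge\|c_{\ge j}\|-\eta(\|c\|+\|\hat x\|).\tag{36}$$

*Proof.* It suffices to treat a fixed seed. Assumption 3 then holds with $J=2N$.

By (15) with $s=0$ and Lemma 5, $E(u^TP_iu)^2\le CJ^6/n$ for $1\le i\le J$. By (12), every entry of $U^TU-I$ has modulus at most $\sum_{i=1}^J|u^TP_iu|$. Hence
$$E\|U^TU-I\|^2\le CN^{10}/n.$$
Let $y=\hat x/\|\hat x\|$, with $y=0$ if $\hat x=0$. This vector is $\mathcal F_T$-measurable. By (15), (17) and (27),
$$E\sum_{i=j}^N(y^Tu_i)^2\le\sum_{i=j}^N\Bigl(\|v_i\|_{\mathcal H}^2+\frac{CJ^6}n\Bigr)\le C\exp\Bigl(\frac{eT}n-j\Bigr)+\frac{CN^{14}}n.$$
By Markov's inequality, with probability at least (35) we have both $\|U^TU-I\|\le\eta$ and $\|(U^T\hat x)_{\ge j}\|\le\eta\|\hat x\|$. On this event $\|U\|\le\sqrt{1+\eta}$. Now take the entries with index at least $j$ in
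$$U^T(Uc-\hat x)=c+(U^TU-I)c-U^T\hat x.$$
The triangle inequality gives (36). ∎

We can now prove the main result.

**Theorem 9.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Suppose that*
$$\kappa\ge C_\delta,\qquad0<\varepsilon\le1/C_\delta,\qquad n\ge\kappa^8\varepsilon^{-3},\tag{37}$$
*and that*
$$T\le(1-\delta)\frac{n\sqrt\kappa}{2e}\ln\frac1\varepsilon.\tag{38}$$
*Then, for every $T$-query algorithm, there is a problem in $\mathcal Q(n,\kappa)$ with $\frac14\le\|x^*\|\le1$ on which*
$$\Pr\bigl(\|\hat x-x^*\|\le\varepsilon\|x^*\|\bigr)\le\delta.\tag{39}$$

*Proof.* Throughout, $C_\delta$ is taken sufficiently large. Define
$$\theta=\frac{2+\delta}{\sqrt\kappa},\qquad m=e^{-\theta},\qquad j=\Bigl\lfloor\frac1\theta\ln\frac1{9\varepsilon}\Bigr\rfloor,\qquad N=\Bigl\lceil\frac1\theta\ln\frac{2\kappa}\varepsilon\Bigr\rceil.$$
Let $c_i=m^{i+1}$ for $0\le i<N$, let $c_N=0$, and put $\rho=\|c\|$. Then $\rho\ge m\ge\frac12$. Consider the random problem given by
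$$B=(m+m^{-1})I-W,\qquad\gamma=\frac\kappa{4+3\delta},\qquad A=\gamma B,\qquad b=\frac\gamma{2\rho}u.\tag{40}$$
The vector $b$ is deterministic, and a query to $A$ is equivalent to a query to $W$.

We apply Theorem 8 with $\eta=\varepsilon$ to the rescaled output $\tilde x=2\rho\hat x$. Since $1/(2+\delta)\ge\frac12-\frac\delta4$, condition (38) gives
$$j-\frac{eT}n\ge\frac\delta4\sqrt\kappa\ln\frac1\varepsilon-\frac{\ln9}2\sqrt\kappa-1\ge3\ln\frac1\varepsilon.$$
Also, $j\le N\le\sqrt\kappa\ln(2\kappa/\varepsilon)$. Together with (37), these inequalities give $j\ge1$, $T\le nN$ and $(2N)^8\le n$.

Let $\mathcal E$ be the event that the conclusions of Theorem 8 hold and $\|W\|\le2+\delta/\kappa$. By (16), (35) and (37),
$$1-\Pr(\mathcal E)\le C\varepsilon+C\frac\varepsilon\kappa\Bigl(\ln\frac{2\kappa}\varepsilon\Bigr)^{14}+2\exp\Bigl(-\frac{n\delta^2}{4\kappa^2}\Bigr)\le\delta.\tag{41}$$
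We show that on $\mathcal E$ the problem is admissible and the algorithm fails.

Since $2+\theta^2\le m+m^{-1}\le2+2\theta^2$, the spectrum of $B$ lies in $[(4+3\delta)/\kappa,\ 4+3\delta]$. Hence $I\preceq A\preceq\kappa I$ and $\|B^{-1}\|\le\kappa/4$.

Put $x^\circ=B^{-1}u=2\rho x^*$. By the recurrence (11), the sum $BUc$ telescopes:
$$BUc=u-m^Nu_N+m^{N+1}u_{N-1}.$$
Every column of $U$ has norm at most $\sqrt2$. Therefore
$$\|x^\circ-Uc\|\le\kappa m^N\le\varepsilon/2\le\varepsilon\rho.\tag{42}$$
We also have $\sqrt{1-\varepsilon}\,\rho\le\|Uc\|\le\sqrt{1+\varepsilon}\,\rho$. With $\varepsilon\le\frac14$, it follows that $\rho/2\le\|x^\circ\|\le2\rho$. This means that $\frac14\le\|x^*\|\le1$.

Suppose now that $\|\hat x-x^*\|\le\varepsilon\|x^*\|$. Then $\|\tilde x\|\le3\rho$ and, by (42), $\|\tilde x-Uc\|\le3\varepsilon\rho$. So (36) gives
$$\|c_{\ge j}\|\le3\sqrt{1+\varepsilon}\,\varepsilon\rho+4\varepsilon\rho<8\varepsilon\rho.$$
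On the other hand, $m^j\ge9\varepsilon$ and $m^N\le\varepsilon$, so
$$\frac{\|c_{\ge j}\|^2}{\rho^2}=\frac{m^{2j}-m^{2N}}{1-m^{2N}}\ge80\varepsilon^2.$$
This is a contradiction.

Thus, with probability at least $1-\delta$ over $W$ and the seed, the problem is admissible and the algorithm fails. By Fubini's theorem, there is one admissible $W$ for which the failure probability over the seed is at least $1-\delta$. This proves (39). ∎

## 4. Comparison of Methods

We first compare Algorithm 1 with the best possible algorithm. Let $\operatorname{Opt}(n,\kappa,\varepsilon)$ be the least $T$ for which some $T$-query algorithm achieves
$$\|\hat x-x^*\|_A\le\varepsilon\|x^*\|_A\tag{43}$$
with probability at least $2/3$ on every problem in $\mathcal Q(n,\kappa)$. Condition (43) says that the gap in the objective is reduced by the factor $\varepsilon^2$.

**Corollary 10.** *For each $\delta\in(0,1)$, the constant $C_\delta$ can be chosen so that (37) implies*
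$$\frac{1-\delta}e\le\frac{\operatorname{Opt}(n,\kappa,\varepsilon)}{\frac12n\sqrt\kappa\ln(1/\varepsilon)}\le1+\delta.\tag{44}$$
*Algorithm 1 attains the upper bound using function values alone.*

*Proof.* By (5), Algorithm 1 achieves (43) within $k=\lceil\frac12\sqrt\kappa\ln(2/\varepsilon)\rceil$ iterations. These cost $n+k(n+1)$ function values, which gives the upper bound.

For the lower bound, take a $T$-query algorithm that achieves (43). First run $\lceil\sqrt\kappa\rceil$ iterations of Algorithm 1. By (5), this yields a point $\bar x$ with $\|\bar x-x^*\|_A\le\|x^*\|$, together with the residual $b-A\bar x$. Then run the given algorithm with this residual in place of $b$, and add $\bar x$ to its output. Since $A\succeq I$, the result $\hat x$ satisfies
$$\|\hat x-x^*\|\le\|\hat x-x^*\|_A\le\varepsilon\|x^*\|$$
with probability at least $2/3$. Theorem 9, applied with $\delta/2$, gives
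$$T+n\lceil\sqrt\kappa\rceil>\Bigl(1-\frac\delta2\Bigr)\frac{n\sqrt\kappa}{2e}\ln\frac1\varepsilon.$$
For small enough $\varepsilon$, this implies the lower bound in (44). ∎

We next turn to general convex functions. Let $\mathcal C(L,\mu,R)$ consist of the $\mu$-strongly convex functions on $\mathbb R^n$ that have an $L$-Lipschitz gradient and a minimizer of norm at most $R$. The value $\mu=0$ stands for plain convexity. Let $\operatorname{Val}$ be the least number of exact function values with which a randomized algorithm achieves $f(\hat x)-\min f\le\Delta$, with probability at least $2/3$, on every function in this class.

**Corollary 11.** *There is an absolute constant $C_1$ such that the following hold, with absolute constants in $\Theta$.*

*(i) If $\kappa=L/\mu\ge C_1$, $H=\mu R^2/\Delta\ge C_1$ and $n\ge\kappa^8H^{3/2}$, then*
$$\operatorname{Val}=\Theta\bigl(n\sqrt\kappa\,\ln H\bigr).$$

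*(ii) If $\mu=0$, $LR^2/\Delta\ge C_1^2$ and $n\ge(LR^2/\Delta)^8$, then*
$$\operatorname{Val}=\Theta\bigl(n\sqrt{LR^2/\Delta}\bigr).$$

*Both lower bounds remain true if each evaluation may instead be a directional derivative or a comparison of two function values.*

*Proof.* For (i), put $\varepsilon=\sqrt{32/H}$. If $C_1$ is large, then (37) holds with $\delta=\frac12$. Let $f\in\mathcal Q(n,\kappa)$ satisfy $\frac14\le\|x^*\|\le1$. The function $\mu R^2f(x/R)$ belongs to $\mathcal C(L,\mu,R)$, and each permitted evaluation of it costs one query. If $\hat x$ has accuracy $\Delta$ for this function, then
$$\|\hat x/R-x^*\|\le\sqrt{2/H}=\varepsilon/4\le\varepsilon\|x^*\|.$$
Theorem 9 gives the lower bound. For (ii), apply (i) to the subclass with $\mu=C_1\Delta/R^2$.

The upper bounds are classical. After $k$ gradients, Nesterov's accelerated method with step $1/L$ has error at most $2LR^2/k^2$ [26, Theorem 4.4]. If $\mu>0$, a round of $\lceil4\sqrt\kappa\rceil$ iterations gives error at most $\mu R^2/8$ and halves the distance bound. So $O(\ln H)$ rounds suffice.

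Now replace each gradient by forward differences with increment $h$. This costs $n+1$ values and causes an error of at most $\sqrt nLh/2$. The method has fixed coefficients and the gradient is $L$-Lipschitz, so the effect on the final error tends to zero with $h$, uniformly on the class. Aiming at accuracy $\Delta/2$ and taking $h$ small proves both upper bounds. ∎

In these ranges of parameters, the accelerated random search of Nesterov and Spokoiny [13] therefore has optimal order on smooth convex functions. The comparison method of Lobanov et al. [15] is optimal up to logarithmic factors on strongly convex ones.

## 5. Conclusion

On ill-conditioned quadratics in the range (37), the hybrid method and the classical CG methods with exact line search are within a factor $e+o(1)$ of the best worst-case number of scalar queries. Randomization, partial gradients and linear sketches cannot change the order $n\sqrt\kappa\ln(1/\varepsilon)$. For nonquadratic convex functions, the matching upper bounds above come from the accelerated gradient method, and we make no such claim for the hybrid method.

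Some lower bound on the dimension is necessary, because $n(n+1)/2$ queries determine $A$. We have not optimized the exponents in (37). The complexity in smaller dimensions and the exact constant in (44) remain open.
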